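\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\QEDB}{\hfill$\square$}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Cooperation Without Degradedness: Capacity Results for Classes of Vector Gaussian Broadcast Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decode and forward (D\&F) achieves part of the capacity region of a broadcast channel with a one-way conference link, provided that the helping receiver is strongly less noisy than the other. We obtain results of this kind with no order between the receivers. First, the underlying outer bound is strengthened for all finite-alphabet channels. We then consider vector Gaussian channels whose stacked channel matrix has full row rank, with nonsingular noise covariance and power above an explicit threshold. For every link capacity, partial D\&F with dirty paper coding is shown to be optimal on an explicit set of rates. For a fixed link, this determines the capacity boundary at all rates of the helper outside an interval whose length stays bounded as the power grows. Finally, if the helper has a single antenna and the correlation between the two receivers' noises is unknown, we determine the entire capacity region, for every channel matrix, power and link capacity.
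\end{abstract}

\begin{IEEEkeywords}
Broadcast channels, conferencing decoders, decode and forward, dirty paper coding, Fisher information, vector Gaussian channels.
\end{IEEEkeywords}

\section{Introduction}
Most capacity results for broadcast channels (BCs) with cooperating decoders rest on an order between the users. The stronger user decodes the message of the weaker one and forwards a bin index over the conference link. When the transmitter has many antennas, each user receives signals in directions that the other cannot observe, and no such order exists. It is natural to ask whether D\&F can still be optimal.

We first recall what is known for a link of capacity $C_{12}$ from user 1 to user 2. Superposition coding with D\&F achieves the capacity region of the physically degraded BC~\cite{DS,LV}. Steinberg~\cite[Theorem~1]{St} replaced physical degradedness by a condition on the marginals. Suppose that $\eta I(U;Y_1)\ge I(U;Y_2)$ for all $P_{UX}$ and some $\eta<1$, and that $C_{12}\le\frac{1-\eta}{\eta}C_2$, where $C_k$ is the capacity of the channel to user $k$. Then D\&F is optimal for $R_2\ge C_{12}/(1-\eta)$. A nonlinear version is given in~\cite[Theorem~4]{St}. Le Gouic, Steinberg and Wigger~\cite{LSW} obtained explicit ranges, larger than that of the linear version, for classes of more capable channels that include the scalar Gaussian BC.

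The converse in these works says that the link adds at most $C_{12}$ to the rate of user 2. It is tight when user 1 can decode the forwarded bits at no cost, and the order is what guarantees this. Without an order, the transmitter may have to steer part of the signal of user 2 towards user 1. The link is then worth less than $C_{12}$. A matching converse must account for this loss, and must also show that compress and forward (C\&F) does no better.

This work provides such a converse. The results are as follows.
\begin{itemize}
\item For all finite-alphabet channels, the term $C_{12}$ in the converse of~\cite{St} can be replaced by a term that is never larger and reflects what user 1 can decode (Theorem~\ref{th:outer}).
\item For vector Gaussian channels of full row rank, with nonsingular noise covariance and enough power, partial D\&F is optimal on an explicit set of rates, for every $C_{12}$ (Theorem~\ref{th:main}). In these channels neither user is more capable than the other.
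\item For vector Gaussian channels in which user 1 has one antenna and only the marginals are known, the same inner bound is the entire capacity region (Theorem~\ref{th:unknown}). No order, no bound on $C_{12}$ and no restriction on the rates is needed.
\end{itemize}
The exact capacity results concern Gaussian channels. For finite alphabets we prove only the outer bound.

Exact results without an order are known for semi-deterministic channels~\cite{LK,GPK}. Farsani and Yu~\cite{FY} derived general inner and outer bounds, which meet for further semi-deterministic classes and for some scalar Gaussian models with perfectly correlated noises. Example~\ref{ex:point} gives a boundary point at which their outer bound is not tight. Our coding scheme is not new. It is a Gaussian instance of Marton coding with binning~\cite{LK,GPK}, layered as in~\cite{JG}. For the vector relay channel, Gaussian inputs are known to maximize the partial D\&F rate~\cite{GHWU}.

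The converse draws on three earlier ideas. Charging the helper for what it reveals about its own noise is taken from the relay bound of El Gamal, Gohari and Nair~\cite{EGN}. Rotating a code against a Gaussian reference, and controlling the resulting path by Fisher information and Lagrange multipliers, follows Geng and Nair~\cite{GN}, Wang and Chen~\cite{WC}, and Xu and Chen~\cite{XC}. The least favorable noise goes back to Sato~\cite{Sato}, and we combine it with the channel enhancement of Weingarten, Steinberg and Shamai~\cite{WSS}. The new step is to carry two messages and a noise-dependent conference message along a single path (Lemmas~\ref{le:cert} and~\ref{le:lin}).

Section~\ref{sec:outer} defines the model and states the outer bound. The main result is presented and discussed in Section~\ref{sec:main}, and unknown noise correlation is treated in Section~\ref{sec:unknown}. Section~\ref{sec:proofs} contains the proofs. The computations for the examples are in the Appendix.

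\section{An outer bound without order}\label{sec:outer}
Logarithms are natural, and $\bar\lambda=1-\lambda$. Let $P_{Y_1Y_2|X}$ be a memoryless BC.

\begin{definition}
A code of length $n$ maps a pair $M=(M_1,M_2)$ of independent uniform messages, of rates $R_1,R_2$, to an input $X^n$. User 1 decodes $M_1$ from $Y_1^n$. It sends to user 2 a function $W$ of $Y_1^n$ that takes at most $e^{nC_{12}}$ values. User 2 decodes $M_2$ from $(Y_2^n,W)$. The capacity region $\cC(C_{12})$ is the closure of the set of rate pairs achievable with vanishing average error probability.
\end{definition}

\begin{theorem}\label{th:outer}
For every BC with finite alphabets, $\cC(C_{12})$ is contained in the closure of the set of real pairs satisfying
\begin{subequations}\label{eq:outer}
\begin{align}
R_2&\le I(U;Y_2)+C',\\
R_1+R_2&\le I(X;Y_1|U)+I(U;Y_2)+C',
\end{align}
\end{subequations}
where
\[
C'=\min\{C_{12},\,I(V;Y_1)-I(V;Y_2)\}-\ell,\qquad \ell=I(V;Y_1|U)-I(V;Y_2|U),
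\]
for some distribution $P_{UX}P_{Y_1Y_2|X}P_{V|UXY_1}$ such that $\ell\ge I(V;Y_1|U,X,Y_2)$.
\end{theorem}

The proof is given in Section~\ref{pf:outer}. Since $C'\le C_{12}$, the theorem contains the two inequalities on which the converse of~\cite{St} rests. If $V$ is a function of $U$, then $\ell=0$ and the first inequality reads
\[
R_2\le I(U;Y_2|V)+\min\{I(V;Y_1),\,I(V;Y_2)+C_{12}\}.
\]
This is the rate of partial D\&F, in which user 1 decodes only the layer $V$ of the message of user 2. The difficulty is that $V$ may also depend on the noise of user 1. For Gaussian channels we work with the $n$-letter form of the bound, and identify cases in which this dependence cannot help.

\section{Cooperative vector Gaussian BC}\label{sec:main}
Consider the channel
\[
Y_k=H_kX+Z_k,\qquad k=1,2,
\]
where $X\in\mathbb R^t$, $Y_k\in\mathbb R^{r_k}$, and the average input power is at most $P>0$. The noises are jointly Gaussian with zero mean, and each has identity covariance. Put $r=r_1+r_2$, and stack the outputs as $Y=HX+Z\in\mathbb R^r$. The noise correlation is $\Phi=\E[Z_2Z_1^T]$. Its operator norm satisfies $\|\Phi\|\le1$, and the covariance $N$ of $Z$ is nonsingular if and only if $\|\Phi\|<1$. We denote the capacity region by $\cC_\Phi(C_{12})$, and set
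\[
F=\begin{pmatrix}I\\ \Phi\end{pmatrix}\in\mathbb R^{r\times r_1},\qquad
\cS=\{HK_XH^T:\ K_X\succeq0,\ \tr K_X\le P\}.
\]
For an $r\times r$ matrix $K\succeq0$ with diagonal blocks $K_{11},K_{22}$, let
\[
f_k(K)=\tfrac12\log\det(I+K_{kk}).
\]
With every triple $0\preceq A\preceq B\preceq S$ we associate the rates
\begin{equation}\label{eq:abb}
a=f_1(A),\qquad b_1=f_2(B)-f_2(A)+f_1(S)-f_1(B),\qquad b_2=f_2(S)-f_2(A).
\end{equation}
Let $\cK$ be the convex hull of the points $(a,b_1,b_2)$ obtained with $S\in\cS$. Let $\cR(C_{12})$ be the convex hull of the nonnegative pairs that satisfy either
\begin{subequations}
\begin{equation}\label{eq:df}
R_1\le a,\quad R_2\le\min\{b_1,\,b_2+C_{12}\}\qquad\text{for some }(a,b_1,b_2)\in\cK,
\end{equation}
or
\begin{equation}\label{eq:rev}
R_1\le f_1(S)-f_1(B),\quad R_2\le f_2(B)\qquad\text{for some }0\preceq B\preceq S\in\cS.
\end{equation}
\end{subequations}
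The rates~\eqref{eq:df} are achieved by partial D\&F with dirty paper coding for user 1. The rates~\eqref{eq:rev} are achieved by dirty paper coding for user 2, without the link. The region $\cR(C_{12})$ does not depend on $\Phi$. Define
\[
L(\mu,\lambda)=\max_{\cK}\ (\mu a+\lambda b_1+\bar\lambda b_2),\qquad \mu,\lambda\in[0,1].
\]
Since $\cK$ is compact and convex, the minimax theorem gives
\begin{equation}\label{eq:minimax}
\max_{\cR(C_{12})}(\mu R_1+R_2)\ \ge\ \min_{0\le\lambda\le1}\big[L(\mu,\lambda)+\bar\lambda C_{12}\big].
\end{equation}
Finally, let $(R_1^*,R_2^*)$ be a pair of largest sum in~\eqref{eq:rev}. This sum is the sum capacity without cooperation~\cite{VJG}.

\begin{theorem}\label{th:main}
Let $H$ have full row rank, with smallest and largest singular values $\sigma_{\min}$ and $\sigma_{\max}$. Define
\[
\omega=\frac{r}{P\sigma_{\min}^2},\qquad
\epsilon=\begin{cases}\omega,&\Phi=0,\\[2pt]
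\|\Phi\|^2+11\,\omega\sqrt{1+P\sigma_{\max}^2},&\Phi\ne0,\end{cases}
\]
and assume that $\epsilon<1$. Then the following hold for every $C_{12}\ge0$.
\begin{enumerate}
\item Every pair in $\cC_\Phi(C_{12})$ satisfies
\begin{equation}\label{eq:main}
\mu R_1+R_2\le L(\mu,\lambda)+\bar\lambda C_{12}
\end{equation}
for all $\mu,\lambda\in[0,1-\epsilon]$.
\item The regions $\cC_\Phi(C_{12})$ and $\cR(C_{12})$ coincide on the set
\begin{equation}\label{eq:wedge}
R_1\le R_1^*,\qquad R_2\le R_2^*+(1-\epsilon)(R_1^*-R_1).
\end{equation}
\end{enumerate}
\end{theorem}

The proof is given in Section~\ref{pf:main}. Several comments are in order.
\begin{enumerate}
\item If $t\ge r$, almost every $H$ has full row rank. Each user then has an input direction that it alone observes, so neither user is more capable. If $\|\Phi\|<1$, the condition $\epsilon<1$ holds for all large $P$.

\item For independent noises and large $P$, the line in~\eqref{eq:wedge} has slope close to $-1$. In the scalar degraded channel, the range found in~\cite{LSW} is described by~\eqref{eq:wedge} with $\epsilon=0$ and $(R_1^*,R_2^*)=(C_1,0)$. That channel does not have full row rank, so the two results concern disjoint classes.

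\item The theorem determines the largest achievable $R_2$ for every
\begin{equation}\label{eq:range}
0\le R_1\le C_1-\frac{1}{1-\epsilon}\left[C_{12}+\frac r2\log\frac{r\sigma_{\max}^2}{\sigma_{\min}^2}\right].
\end{equation}
Indeed, the choice $S=I/\omega$, $B=\diag(0,I)/\omega$ gives $R_1^*+R_2^*\ge\frac r2\log(1+1/\omega)$, whereas $C_1+C_2\le\frac r2\log(1+P\sigma_{\max}^2)$. Thus the two nonnegative numbers $C_k-R_k^*$ add up to at most $\frac r2\log(r\sigma_{\max}^2/\sigma_{\min}^2)$. Hence~\eqref{eq:range} and the cut-set bound $R_2\le C_2+C_{12}$ imply~\eqref{eq:wedge}. For fixed $C_{12}$, the part of $[0,C_1]$ left out by~\eqref{eq:range} has bounded length as $P\to\infty$.

\item The converse of~\cite{St,LSW} corresponds to $\lambda=0$ in~\eqref{eq:main}. The inequalities with $\lambda>0$ cover the points at which one more bit on the link adds less than one bit to $R_2$.
\end{enumerate}

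Theorem~\ref{th:main} is deduced from a criterion that can also be checked directly at a given operating point. Write $\ip{K}{K'}=\tr(KK')$, and let
\[
G_1(K)=\diag\big((I+K_{11})^{-1},0\big),\quad G_2(K)=\diag\big(0,(I+K_{22})^{-1}\big),\quad \Delta(K)=G_1(K)-G_2(K).
\]
Thus $G_k/2$ is the gradient of the concave function $f_k$.

\begin{definition}\label{def:stat}
A triple $0\preceq A\preceq B\preceq S$ is \emph{stationary} for $(\mu,\lambda)\in[0,1]^2$ if there are multipliers $\Lambda_0,\Lambda_1,\Lambda_2\succeq0$ such that
\begin{subequations}\label{eq:kkt}
\begin{gather}
\mu G_1(A)-G_2(A)=\Lambda_1-\Lambda_0,\qquad \lambda\Delta(B)=\Lambda_1-\Lambda_2,\label{eq:k1}\\
\Lambda_0A=\Lambda_1(B-A)=\Lambda_2(S-B)=0,\label{eq:k2}\\
\ip{\Omega}{S'-S}\le0\quad\forall S'\in\cS,\qquad\text{where }\ \Omega=\lambda G_1(S)+\bar\lambda G_2(S)+\Lambda_2.\label{eq:k3}
\end{gather}
\end{subequations}
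We do not require that $S\in\cS$.
\end{definition}

\begin{lemma}\label{le:cert}
Let $H$ and $\Phi$ be arbitrary, and let $(A,B,S)$ be stationary for $(\mu,\lambda)$. Suppose that there are $\kappa\ge0$ and a matrix $0\preceq\Lambda\preceq\Lambda_0$ such that
\begin{subequations}\label{eq:cert}
\begin{align}
\Lambda&\preceq(1-\mu-\kappa)G_1(A)+\kappa G_2(A),\label{eq:c1}\\
F^T(\Lambda_0-\Lambda)F&\preceq\kappa(I-\Phi^T\Phi).\label{eq:c2}
\end{align}
\end{subequations}
Then every pair in $\cC_\Phi(C_{12})$ satisfies $\mu R_1+R_2\le\mu a+\lambda b_1+\bar\lambda(b_2+C_{12})$, with $a,b_1,b_2$ given by~\eqref{eq:abb}.
\end{lemma}

The proof is given in Section~\ref{pf:cert}.

\begin{example}[An exact boundary point]\label{ex:point}
Let $H_1=(3,2,1,1)$, $H_2=(1,1,0,0)$, $P=8.1$ and $C_{12}=\frac12\log\frac54$. For every $\Phi\in[-0.45,0.62]$, the pair
\[
(R_1,R_2)=\big(\tfrac12\log9,\ \tfrac12\log15\big)
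\]
maximizes $\frac12R_1+R_2$ over $\cC_\Phi(C_{12})$. For $\Phi=0$, the outer bounds of~\cite{St} and~\cite[Theorem~1]{FY} both contain the larger pair $(\frac12\log9.8,\frac12\log15)$.
\end{example}

\begin{example}[The role of the correlation]\label{ex:sharp}
Let $r_1=r_2=1$ and $H=I$. If $1-\Phi^2P/(P+2)<\mu\le1$, then~\eqref{eq:main} with $\lambda=\mu$ fails for all small $C_{12}>0$. Hence the limit $\|\Phi\|^2$ of $\epsilon$ as $P\to\infty$ cannot be lowered in Part~1 of Theorem~\ref{th:main}.
\end{example}

\section{Unknown noise correlation}\label{sec:unknown}
The conditions and the regions in~\cite{St} involve only the marginals of the channel. This leads to the question of which rates can be guaranteed when nothing else is known. For a stochastically degraded channel the answer is the D\&F region, because the physically degraded version is one of the candidates. An unordered channel has no such version. Nevertheless, the answer is again given by D\&F when the helper has one antenna.

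\begin{theorem}\label{th:unknown}
Let $r_1=1$, and let $t$, $r_2$, $H$, $P$ and $C_{12}$ be arbitrary. Then
\[
\bigcap_{\|\Phi\|\le1}\cC_\Phi(C_{12})=\cR(C_{12}).
\]
This region is achieved by codes that do not depend on $\Phi$, with error probability vanishing uniformly in $\Phi$.
\end{theorem}

The proof is given in Section~\ref{pf:unknown}. We do not know whether the statement holds for $r_1>1$. For a fixed known correlation, the general problem outside the set~\eqref{eq:wedge} also remains open.

\section{Proofs}\label{sec:proofs}
\subsection{Proof of Theorem~\ref{th:outer}}\label{pf:outer}
We begin with $n$-letter inequalities that will also be used for Gaussian channels, with differential entropies for the outputs. They require only that $W$ be generated from $Y_1^n$, possibly at random. For a function $T$ of $(M,W)$, put
\[
h_k(T)=\tfrac1n\big[H(Y_k^n|T)-H(Y_k^n|X^n)\big],\qquad d(T)=h_1(T)-h_2(T).
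\]
For $T\in\{\emptyset,M_2,M\}$, let $\iota(T)=\frac1nI(W;Y_1^n|T,Y_2^n)$. Since $W$ depends only on $Y_1^n$,
\[
n\iota(T)=H(W|T,Y_2^n)-H(W|Y_1^n)=I(W;Y_1^n|T)-I(W;Y_2^n|T).
\]
Therefore
\begin{equation}\label{eq:iota}
\iota(T)=d(T)-d(T,W),\qquad C_{12}\ge\iota(\emptyset)\ge\iota(M_2)\ge\iota(M),
\end{equation}
and $\frac1nI(M_2;W|Y_2^n)=\iota(\emptyset)-\iota(M_2)$. By Fano's inequality,
\begin{subequations}\label{eq:fano}
\begin{align}
R_1&\le\tfrac1nI(M_1;Y_1^n|M_2)+o(1)=h_1(M_2)+o(1),\label{eq:f1}\\
R_2&\le\tfrac1nI(M_2;Y_2^n,W)+o(1)=h_2(\emptyset)-h_2(M_2)+\iota(\emptyset)-\iota(M_2)+o(1).\label{eq:f2}
\end{align}
\end{subequations}

Let $j$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Set
\[
O=(j,Y_1^{j-1},Y_{2,j+1}^n),\quad U=(M_2,O),\quad V=(W,O),\quad (X,Y_1,Y_2)=(X_j,Y_{1,j},Y_{2,j}).
\]
The channel is memoryless, so these variables have a distribution of the stated form. Telescoping the entropies $H(Y_1^i,Y_{2,i+1}^n|T)$ gives
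\begin{equation}\label{eq:tele}
\tfrac1n\big[H(Y_1^n|T)-H(Y_2^n|T)\big]=H(Y_1|T,O)-H(Y_2|T,O).
\end{equation}
Taking $T=M_2$ and $T=(M_2,W)$ shows that $\iota(M_2)=\ell$. Moreover,
\[
\ell\ge\iota(M)=\frac1n\sum_{i=1}^n\big[H(Y_{1,i}|X_i,Y_{2,i})-H(Y_{1,i}|M,W,Y_2^n,Y_1^{i-1})\big]\ge I(V;Y_1|U,X,Y_2).
\]
By~\eqref{eq:iota} and~\eqref{eq:tele} with $T=W$,
\[
\tfrac1nH(Y_2^n)+\iota(\emptyset)=\tfrac1nH(Y_1^n)-H(Y_1|V)+H(Y_2|V)\le H(Y_2)+I(V;Y_1)-I(V;Y_2).
\]
The left side is also at most $H(Y_2)+C_{12}$. Hence~\eqref{eq:f2} yields
\[
R_2\le H(Y_2)-\tfrac1nH(Y_2^n|M_2)+C'+o(1).
\]
The first inequality of~\eqref{eq:outer} follows from $\frac1nH(Y_2^n|M_2)\ge H(Y_2|U)$. The second follows by adding~\eqref{eq:f1} and using~\eqref{eq:tele} with $T=M_2$. \QEDB

\subsection{Proof of Lemma~\ref{le:cert}}\label{pf:cert}
We first smooth the conference message. Replace $W(Y_1^n)$ by $W(Y_1^n+\delta Z')$, where $Z'$ is an independent standard normal vector, and with probability $\delta$ replace the result by a uniformly chosen value. The resulting kernel $\pi(w|y_1^n)$ is bounded away from zero and has bounded derivatives of all orders. As $\delta\to0$, it converges almost everywhere to the original rule. Since $Y_1^n$ has a density, the error probability changes by an arbitrarily small amount. We may therefore assume that $W$ is generated by such a kernel.

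From now on, time indices are written in brackets. Let
\[
S'=\frac1n\sum_i\E\big[HX[i]X[i]^TH^T\big]\in\cS .
\]
The next lemma represents the entropies in~\eqref{eq:fano} by linear functions of matrices, up to a nonnegative term that is common to the two users.

\begin{lemma}\label{le:lin}
For every function $T$ of $(M,W)$ and every $K\succeq0$, there are a symmetric $r\times r$ matrix $\Theta(T,K)$ and a number $e(T,K)\ge0$ with the following properties.
\begin{enumerate}
\item $h_k(T)=f_k(K)-\ip{G_k(K)}{\Theta(T,K)}+e(T,K)$ for $k=1,2$.
\item Let $T$ be a function of $T'$, and let $0\preceq K'\preceq K$. If $\Gamma\succeq0$ and $\Gamma(K-K')=0$, then $\ip{\Gamma}{\Theta(T,K)}\le\ip{\Gamma}{\Theta(T',K')}$.
\item $\Theta(\emptyset,K)\succeq\frac12(K-S')$.
\item $\Theta(M,0)=0$, and $\Theta((M,W),0)=F\Xi F^T$ for some $\Xi\succeq0$.
\end{enumerate}
\end{lemma}

\noindent{\bf Proof:} For $\theta\in[0,\pi/2]$, write $c=\cos\theta$, $s=\sin\theta$, and
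\[
Q=\diag(cI,sI),\qquad \tilde Q=\diag(sI,-cI),\qquad \bar K=I+\diag(K_{11},K_{22}).
\]
Every symmetric matrix $\Gamma$ satisfies
\begin{equation}\label{eq:rot}
Q\Gamma Q+\tilde Q\Gamma\tilde Q=\diag(\Gamma_{11},\Gamma_{22}).
\end{equation}
Let $\gamma[i]\sim\mathcal N(0,K+N)$ be i.i.d.\ and independent of $(M,W,Y^n)$. Define
\[
\xi[i]=QY[i]+\tilde Q\gamma[i],\qquad i=1,\dots,n.
\]
Let $p_\theta(\cdot|T)$ be the conditional density of the whole vector $\xi$, and let $\rho=\nabla\log p_\theta(\xi|T)$ be its score. Put
\[
J=\frac1n\sum_i\E\big[\rho[i]\rho[i]^T\big],\qquad
D_\theta=Q^{-1}(\bar KJ\bar K-\bar K)Q^{-1},\qquad
\Theta(T,K)=\int_0^{\pi/2}sc\,D_\theta\,d\theta .
\]

\noindent\underline{Regularity.} Given $M$, the vectors $\xi$ and $Y_1^n$ are jointly Gaussian, and $\xi[i]$ has covariance $I+\tilde QK\tilde Q\succeq I$. Write $Y_1^n$ as its linear estimate from $\xi$ plus an independent residual. Both have coefficients that are smooth in $\theta$. Hence
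\[
\Pr(W=w\,|\,\xi=x,M)=\E[\pi(w|Y_1^n)\,|\,\xi=x,M]
\]
is bounded away from zero and is smooth in $(\theta,x)\in[0,\pi/2]\times\mathbb R^{nr}$, with derivatives of polynomial growth. The pair $(M,W)$ takes finitely many values. So $p_\theta$ has Gaussian tails, and all derivatives of $\log p_\theta$ have polynomial growth. This justifies the differentiations and integrations by parts below, and shows that $J$ is smooth on $[0,\pi/2]$.

At $\theta=0$ we have $\xi=(Y_1^n,-\gamma_2^n)$, so $J_{22}=\bar K_{22}^{-1}$. At $\theta=\pi/2$ we have $\xi=(\gamma_1^n,Y_2^n)$, so $J_{11}=\bar K_{11}^{-1}$. Therefore $sc\,D_\theta$ is bounded, and $\Theta$ is well defined.

\noindent\underline{Part 1.} The derivative of $\xi[i]$ with respect to $\theta$ is
\[
\dot\xi[i]=\diag\big(-\tfrac scI,\tfrac csI\big)\xi[i]+Q^{-1}\gamma[i].
\]
Integration by parts gives $\E[\xi[i]\rho[i]^T]=-I$. The expected Hessian of $\log p_\theta$ is $-\E[\rho\rho^T]$, so Gaussian integration by parts in $\gamma[i]$ gives
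\[
\E[\gamma[i]\rho[i]^T]=-(K+N)\tilde Q\,\E[\rho[i]\rho[i]^T].
\]
Since $\frac d{d\theta}h(\xi|T)=-\E[\rho^T\dot\xi]$, we obtain
\[
\frac1n\frac d{d\theta}h(\xi|T)=-\frac scr_1+\frac csr_2+\tr\big(Q^{-1}(K+N)\tilde QJ\big).
\]
The off-diagonal blocks of $Q^{-1}(K+N)\tilde Q$ are $-(K+N)_{12}$ and $(K+N)_{21}$. They form an antisymmetric matrix and do not contribute to the trace. Thus
\[
\frac1n\frac d{d\theta}h(\xi|T)=\frac sc\tr(\bar K_{11}J_{11}-I)-\frac cs\tr(\bar K_{22}J_{22}-I)=sc\,\ip{\Delta(K)}{D_\theta}.
\]
Integration over $\theta$ gives
\[
f_1(K)+h_2(T)-h_1(T)-f_2(K)=\ip{\Delta(K)}{\Theta(T,K)}.
\]
Hence $h_k(T)-f_k(K)+\ip{G_k(K)}{\Theta(T,K)}$ has the same value for $k=1,2$. We call this value $e(T,K)$.

Now apply the same computation to the first block $\xi_1=cY_1^n+s\gamma_1^n$ alone. Its score is $\E[\rho_1|\xi_1,T]$, so its time-averaged Fisher matrix is at most $J_{11}$. Consequently
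\[
\frac1n\frac d{d\theta}h(\xi_1|T)\le\frac sc\tr(\bar K_{11}J_{11}-I)=sc\,\ip{G_1(K)}{D_\theta}.
\]
Integration gives $f_1(K)-h_1(T)\le\ip{G_1(K)}{\Theta(T,K)}$, that is, $e(T,K)\ge0$.

\noindent\underline{Part 2.} Use primes for the quantities attached to $(T',K')$, and put $\Sigma=K-K'$. We may take $\xi[i]=\xi'[i]+\tilde Q\nu[i]$, where the $\nu[i]\sim\mathcal N(0,\Sigma)$ are i.i.d.\ and independent of $(\xi',T')$. Differentiating the convolution, and integrating by parts in $\nu[i]$, we get
\[
\rho[i]=\E[\rho'[i]\,|\,\xi,T],\qquad \Sigma\tilde Q\rho[i]=-\E[\nu[i]\,|\,\xi,T].
\]
Let $\Sigma v=0$ and $u=Q^{-1}v$. By~\eqref{eq:rot}, $u^T\bar K=u^T(\bar K'+\tilde Q\Sigma\tilde Q)$. Therefore
\[
u^T\bar K\rho[i]=\E\big[u^T\bar K'\rho'[i]-u^T\tilde Q\nu[i]\ \big|\ \xi,T\big].
\]
Jensen's inequality and the independence of $\nu$ and $\rho'$ give
\[
u^T\bar KJ\bar Ku\le u^T\bar K'J'\bar K'u+u^T\tilde Q\Sigma\tilde Qu=u^T\bar K'J'\bar K'u+u^T(\bar K-\bar K')u .
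\]
This says that $v^TD_\theta v\le v^TD'_\theta v$. The claim follows, since $\Gamma$ is a sum of matrices $vv^T$ with $\Sigma v=0$.

\noindent\underline{Part 3.} By~\eqref{eq:rot}, the time average of $\E[\xi[i]\xi[i]^T]$ is $\bar K+Q(S'-K)Q$. The time-averaged second moment matrix of $\bar K\rho[i]+\xi[i]$ is therefore
\[
\bar KJ\bar K-\bar K+Q(S'-K)Q\succeq0 .
\]
Thus $D_\theta\succeq K-S'$, and $\int_0^{\pi/2}sc\,d\theta=\frac12$.

\noindent\underline{Part 4.} Let $K=0$ and $\zeta[i]=\xi[i]-QHX[i]$. By~\eqref{eq:rot}, $\zeta$ is standard normal and independent of $M$. For $T=M$ this gives $J=I$ and $\Theta=0$.

Given $(\zeta,M)$, the noise $Z_1^n$ is Gaussian with means $F^TQ\zeta[i]$ and a fixed covariance. Hence $q=\Pr(W=w|\zeta,M)$ is a smooth function of the vectors $F^TQ\zeta[i]$. Let $\psi[i]$ be the gradient of $\log q$ in the $i$th of these vectors, evaluated at $w=W$. For $T=(M,W)$ the score is
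\[
\rho[i]=-\zeta[i]+QF\psi[i].
\]
Since $\sum_wq=1$, we have $\E[\psi[i]\,|\,\zeta,M]=0$. It follows that $D_\theta=F\Xi_\theta F^T$, where $\Xi_\theta=\frac1n\sum_i\E[\psi[i]\psi[i]^T]\succeq0$. The matrix $\Xi_\theta$ is the first diagonal block of $D_\theta$, so $sc\,\Xi_\theta$ is integrable. \QEDB

\medskip
We return to Lemma~\ref{le:cert}. By~\eqref{eq:iota} and~\eqref{eq:fano},
\begin{equation}\label{eq:start}
\begin{split}
\mu R_1+R_2-\bar\lambda C_{12}\le{}&\big[\lambda h_1(\emptyset)+\bar\lambda h_2(\emptyset)\big]-\lambda d(W)+\big[\mu h_1(M_2)-h_2(M_2)\big]\\
&-(1-\kappa)\iota(M_2)-\kappa\,\iota(M)+o(1).
\end{split}
\end{equation}
Put $\Theta_A=\Theta(M_2,A)$ and $\Theta_A'=\Theta((M_2,W),A)$. By Part~2 with $K'=K$, the difference $\Xi'=\Theta_A'-\Theta_A$ is positive semidefinite. We bound the terms of~\eqref{eq:start} in turn.

The maximum entropy bound and the concavity of $f_k$ give
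\[
h_k(\emptyset)\le f_k(S')\le f_k(S)+\tfrac12\ip{G_k(S)}{S'-S}.
\]
By~\eqref{eq:k2} and Parts~2 and~3,
\[
\ip{\Lambda_1}{\Theta(W,B)}\le\ip{\Lambda_1}{\Theta_A'},\qquad
\ip{\Lambda_2}{\Theta(W,B)}\ge\ip{\Lambda_2}{\Theta(\emptyset,S)}\ge\tfrac12\ip{\Lambda_2}{S-S'}.
\]
Hence, by Part~1 and~\eqref{eq:k1},
\[
-\lambda d(W)\le\lambda[f_2(B)-f_1(B)]+\ip{\Lambda_1}{\Theta_A'}+\tfrac12\ip{\Lambda_2}{S'-S}.
\]
Since $\mu\le1$ and $e\ge0$, Part~1 and~\eqref{eq:k1} also give
\[
\mu h_1(M_2)-h_2(M_2)\le\mu f_1(A)-f_2(A)+\ip{\Lambda_0-\Lambda_1}{\Theta_A}.
\]
Both $\Lambda$ and $\Lambda_0-\Lambda$ lie between $0$ and $\Lambda_0$, so both annihilate $A$. By Parts~2 and~4,
\begin{align*}
\ip{\Lambda_0}{\Theta_A}&=\ip{\Lambda}{\Theta_A}+\ip{\Lambda_0-\Lambda}{\Theta_A'}-\ip{\Lambda_0-\Lambda}{\Xi'}\\
&\le\ip{F^T(\Lambda_0-\Lambda)F}{\Xi}-\ip{\Lambda_0-\Lambda}{\Xi'}.
\end{align*}
Finally, by~\eqref{eq:iota} and Parts~1 and~4,
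\[
\iota(M_2)=\ip{\Delta(A)}{\Xi'},\qquad \iota(M)=\ip{I-\Phi^T\Phi}{\Xi}.
\]
Substituting in~\eqref{eq:start} and using~\eqref{eq:k1} once more, we arrive at
\begin{align*}
\mu R_1+R_2\le{}&\mu a+\lambda b_1+\bar\lambda(b_2+C_{12})+\tfrac12\ip{\Omega}{S'-S}\\
&+\ip{\Lambda-(1-\mu-\kappa)G_1(A)-\kappa G_2(A)}{\Xi'}\\
&+\ip{F^T(\Lambda_0-\Lambda)F-\kappa(I-\Phi^T\Phi)}{\Xi}+o(1).
\end{align*}
The three inner products are nonpositive, by~\eqref{eq:k3} and~\eqref{eq:cert}. \QEDB

\subsection{Proof of Theorem~\ref{th:main}}\label{pf:main}
\subsubsection{Direct Part}
We show that $\cR(C_{12})\subseteq\cC_\Phi(C_{12})$ for all $H$ and $\Phi$. The scheme combines superposition coding, binning and vector dirty paper coding~\cite{Costa},~\cite[Ch.~9]{EK}.

\noindent\underline{Code construction.} Fix $0\preceq A\preceq B\preceq S\in\cS$. Apply the pseudoinverse $H^+$ to independent Gaussian vectors of covariances $S-B$, $B-A$ and $A$, and call the results $X^{(0)}$, $X^{(2)}$ and $X^{(1)}$, respectively. The ranges of the three covariances lie in the range of $H$, so multiplication by $H$ restores them. The total power is $\tr(H^+SH^{+T})\le P$.

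Split $M_2$ into two parts, of rates $R_{20}$ and $R_{22}$. Encode them with Gaussian codebooks distributed as $X^{(0)}$ and $X^{(2)}$, and divide the first codebook into $e^{nC_{12}}$ bins. Encode $M_1$ in $X^{(1)}$ by dirty paper coding against $X^{(2)}$. The input is the sum of the three layers.

\noindent\underline{Decoding.} User 1 decodes $X^{(0)}$, removes it, and decodes $M_1$. This succeeds with high probability if
\[
R_{20}<f_1(S)-f_1(B),\qquad R_1<f_1(A).
\]
It then sends the bin index of $X^{(0)}$. User 2 decodes $X^{(0)}$ within that bin, removes it, and decodes $X^{(2)}$. This succeeds with high probability if
\[
R_{20}<f_2(S)-f_2(B)+C_{12},\qquad R_{22}<f_2(B)-f_2(A).
\]
We obtain~\eqref{eq:df} for a single triple. Applying the scheme to several channel uses at once, with block diagonal covariances, gives all rational convex combinations of the points $(a,b_1,b_2)$. These are dense in $\cK$. The rates~\eqref{eq:rev} are ordinary dirty paper rates, and time sharing gives the convex hull.

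The error event is contained in a union of events, each of which involves only one of the two outputs. Thus neither the code nor the bound on its error probability depends on $\Phi$.

\subsubsection{Converse Part}
Fix $\mu,\lambda\ge0$ with $\tau=\max\{\mu,\lambda\}\le1-\epsilon$. Let $(A,B,S)$, with $S\in\cS$, attain $L(\mu,\lambda)$.

\noindent\underline{Multipliers.} The feasible set of triples is convex, so $(A,B,S)$ also maximizes the linearization of the objective at this point. By the rank assumption, $\cS$ contains some $S_0\succ0$. The constraints $0\preceq A\preceq B\preceq S$ hold strictly at $(S_0/3,2S_0/3,S_0)$. Lagrange duality for the linearized problem, under Slater's condition, now gives multipliers satisfying~\eqref{eq:kkt}.

Let $g_k(K)=\ip{G_k(K)}{K}=r_k-\tr(I+K_{kk})^{-1}$. This function is nondecreasing in $K$ and takes values in $[0,r_k]$. By~\eqref{eq:k1} and~\eqref{eq:k2},
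\[
\ip{\Lambda_2}{S}=\ip{\Lambda_1-\lambda\Delta(B)}{B},\qquad \ip{\Lambda_1}{B}=\ip{\Lambda_1}{A}=\mu g_1(A)-g_2(A).
\]
Therefore
\[
\ip{\Omega}{S}=\lambda[g_1(S)-g_1(B)]+\mu g_1(A)+\bar\lambda g_2(S)+\lambda g_2(B)-g_2(A)\le r_1+r_2 .
\]
By~\eqref{eq:k3}, $\ip{\Omega}{S'}\le r$ for all $S'\in\cS$. This means that $H^T\Omega H\preceq(r/P)I$. Since $H$ has full row rank, we get
\[
0\preceq\Lambda_2\preceq\Omega\preceq\omega I .
\]
Write $\Lambda_0=\left(\begin{smallmatrix}\alpha&\chi\\ \chi^T&m\end{smallmatrix}\right)$. By~\eqref{eq:k1},
\[
\alpha=(\Lambda_2)_{11}+\lambda(I+B_{11})^{-1}-\mu(I+A_{11})^{-1},\qquad \chi=(\Lambda_2)_{12},\qquad m=(I+A_{22})^{-1}+(\Lambda_1)_{22},
\]
and $(\Lambda_1)_{22}\preceq(\Lambda_2)_{22}$. Hence
\begin{equation}\label{eq:blocks}
\alpha\preceq(\omega+\tau-\mu)I,\qquad \|\chi\|\le\omega,\qquad (I+A_{22})^{-1}\preceq m\preceq(1+\omega)I .
\end{equation}

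\noindent\underline{Part 1, independent noises.} If $\Phi=0$, take $\Lambda=0$ and $\kappa=1-\mu$. Then~\eqref{eq:c1} is immediate. Condition~\eqref{eq:c2} reads $\alpha\preceq(1-\mu)I$, which holds because $\omega+\tau\le1$. Lemma~\ref{le:cert} gives~\eqref{eq:main}.

\noindent\underline{Part 1, correlated noises.} Let $\delta=\omega\sqrt{1+P\sigma_{\max}^2}$, so that $\omega\le\delta<1$. From $A\Lambda_0=0$ we get $A_{11}\chi=-A_{12}m$ and $A_{22}m=-A_{21}\chi$. Hence $mA_{22}m=\chi^TA_{11}\chi$. Since $\|A\|\le P\sigma_{\max}^2$,
\begin{equation}\label{eq:small}
\chi^T(I+A_{11})\chi\preceq\delta^2I,\qquad
m\preceq m(I+A_{22})m\preceq m^2+\delta^2I\preceq(1+2\delta)^2I .
\end{equation}
Here we also used $m^{-1}\preceq I+A_{22}$, from~\eqref{eq:blocks}. Choose
\[
\kappa=\frac{(1-\mu)(1+2\delta)}{1+3\delta},\qquad \beta=\frac{1-\mu}{(1+3\delta)^2},\qquad
\Pi=\begin{pmatrix}\chi\\ m\end{pmatrix},\qquad \Lambda=\beta\,\Pi\Pi^T .
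\]
As $\beta m\preceq I$, we have $\Lambda\preceq\Pi m^{-1}\Pi^T\preceq\Lambda_0$.

Denote the right side of~\eqref{eq:c1} by $\Gamma$. It is positive definite, because $1-\mu-\kappa=(1-\mu)\delta/(1+3\delta)>0$. By~\eqref{eq:small},
\[
\Pi^T\Gamma^{-1}\Pi\preceq\left[\frac{\delta^2}{1-\mu-\kappa}+\frac{(1+2\delta)^2}{\kappa}\right]I=\frac1\beta I ,
\]
which is equivalent to~\eqref{eq:c1}.

To check~\eqref{eq:c2}, expand its left side and drop the term $-\beta\chi\chi^T$:
\[
F^T(\Lambda_0-\Lambda)F\preceq\alpha+\chi(I-\beta m)\Phi+\Phi^T(I-\beta m)\chi^T+\Phi^T(m-\beta m^2)\Phi .
\]
The two middle terms have norm at most $\omega$ each. By~\eqref{eq:blocks} and~\eqref{eq:small},
\[
m-\beta m^2\preceq(1-\beta)m+\beta\delta^2I\preceq(1-\beta+\omega+\delta^2)I .
\]
Since $4\omega+\delta^2\le5\delta$, it follows that
\[
F^T(\Lambda_0-\Lambda)F\preceq(\tau-\mu+5\delta)I+(1-\beta)\Phi^T\Phi .
\]
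We also have $\kappa\ge1-\mu-\delta$ and $0\le\kappa-\beta\le5\delta$. Consequently
\[
F^T(\Lambda_0-\Lambda)F-\kappa(I-\Phi^T\Phi)\preceq(\tau-1+\|\Phi\|^2+11\delta)I\preceq0,
\]
and Lemma~\ref{le:cert} again gives~\eqref{eq:main}.

\noindent\underline{Part 2.} Let $\varphi(x)=\max\{y:(x,y)\in\cR(C_{12})\}$. This function is concave and nonincreasing on an interval that contains $[0,R_1^*]$, and $\varphi(R_1^*)\ge R_2^*$. Suppose that an achievable pair satisfies~\eqref{eq:wedge}, but $R_2>\varphi(R_1)$. Then $R_1<R_1^*$, and
\[
\tau_0:=\frac{\varphi(R_1)-R_2^*}{R_1^*-R_1}<1-\epsilon .
\]
Let $-\mu$ be the right derivative of $\varphi$ at $R_1$. By concavity, $0\le\mu\le\tau_0$, and the point $(R_1,\varphi(R_1))$ maximizes $\mu x+y$ over $\cR(C_{12})$. If $\lambda$ attains the minimum in~\eqref{eq:minimax}, then
\begin{equation}\label{eq:chain}
\mu R_1+\varphi(R_1)\ge L(\mu,\lambda)+\bar\lambda C_{12}\ge\lambda R_1^*+R_2^* .
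\end{equation}
For the last inequality, take $A=0$ together with the matrices $B,S$ that give $(R_1^*,R_2^*)$. Then $b_1=R_1^*+R_2^*$ and $b_2\ge R_2^*$.

If $\lambda\ge\mu$, then~\eqref{eq:chain} gives $\lambda R_1+\varphi(R_1)\ge\lambda R_1^*+R_2^*$, so $\lambda\le\tau_0$. Thus in all cases $\mu,\lambda\le\tau_0<1-\epsilon$. Part~1 and~\eqref{eq:chain} now yield $\mu R_1+R_2\le\mu R_1+\varphi(R_1)$, a contradiction. \QEDB

\subsection{Proof of Theorem~\ref{th:unknown}}\label{pf:unknown}
The direct part was proved in Section~\ref{pf:main}. Let $(R_1,R_2)$ belong to every $\cC_\Phi(C_{12})$. We show that~\eqref{eq:main} holds for all $\mu,\lambda\in(0,1]$, and that
\begin{equation}\label{eq:other}
R_1+\mu R_2\le\max_{0\preceq B\preceq S\in\cS}\big[f_1(S)-f_1(B)+\mu f_2(B)\big],\qquad 0<\mu<1 .
\end{equation}
By continuity and~\eqref{eq:minimax}, the pair then satisfies every supporting inequality of $\cR(C_{12})$ with nonnegative weights. The region is compact, convex, and closed under decreasing the rates, so it contains the pair.

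In both maximizations we replace $\cS$ by $\cS+\delta I$, with $\delta>0$. Then $S\succ0$, and multipliers exist as in Section~\ref{pf:main}. Condition~\eqref{eq:k3} for $\cS+\delta I$ implies the same condition for $\cS$, because $\Omega\succeq0$. By compactness, the upper limit of each maximum as $\delta\to0$ is at most its value at $\delta=0$. It therefore suffices to find a suitable $\Phi$ for each $\delta$.

\subsubsection{Weights that favor user 2}
Let $(A,B,S)$ maximize $\mu a+\lambda b_1+\bar\lambda b_2$, and write $\Lambda_0$ in blocks as before. Now $\alpha$ is a scalar, and $m\succ0$ by~\eqref{eq:k1}. Put
\[
\Phi=-m^{-1}\chi^T,\qquad \Psi=\alpha-\chi m^{-1}\chi^T\ge0 .
\]
Then
\begin{equation}\label{eq:schur}
v^T\Lambda_0v=\Psi v_1^2+(v_2-\Phi v_1)^Tm\,(v_2-\Phi v_1).
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
A=pFF^T\quad\text{and}\quad\Psi\le\frac{1-\mu}{1+p}\qquad\text{for some }p\ge0 .
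\end{equation}
If $A\ne0$, then $\Lambda_0$ is singular. By~\eqref{eq:schur}, $\Psi=0$ and the kernel of $\Lambda_0$ is spanned by $F$. This gives~\eqref{eq:claim}.

Suppose that $A=0$. Then $(\Lambda_1)_{11}\ge\mu>0$ and $\Lambda_1B=0$, so $B$ is singular and $B\ne S$. A nonzero column $u$ of $S-B$ satisfies $\Lambda_2u=0$, that is, $\Lambda_1u=\lambda\Delta(B)u$. Multiplying by $B$ and using $\lambda>0$ gives $BG_1(B)u=BG_2(B)u$. Define
\[
v=u-BG_1(B)u=u-BG_2(B)u .
\]
The two expressions show that $v_k=(I+B_{kk})^{-1}u_k$ for $k=1,2$. Hence $v\ne0$, and $\Lambda_1v=\Lambda_1u=\lambda(v_1,-v_2)$. Since $\Lambda_1\succeq0$, we have $v_1^2\ge|v_2|^2$, and in particular $v_1\ne0$. By~\eqref{eq:schur} and~\eqref{eq:k1},
\[
\Psi v_1^2\le v^T\Lambda_0v=\lambda(v_1^2-|v_2|^2)-\mu v_1^2+|v_2|^2\le(1-\mu)v_1^2 .
\]
This proves~\eqref{eq:claim}, with $p=0$.

By~\eqref{eq:k1} and~\eqref{eq:claim},
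\[
0\le F^T\Lambda_1F=\Psi+\frac{\mu}{1+p}-\frac{\|\Phi\|^2}{1+p\|\Phi\|^2}\le\frac1{1+p}-\frac{\|\Phi\|^2}{1+p\|\Phi\|^2}.
\]
The function $x/(1+px)$ is strictly increasing, so $\|\Phi\|\le1$. Thus $\Phi$ is an admissible correlation. By~\eqref{eq:schur} and~\eqref{eq:claim}, Lemma~\ref{le:cert} applies with $\kappa=0$ and $\Lambda=\diag(\Psi,0)$. Letting $\delta\to0$ gives~\eqref{eq:main}.

\subsubsection{Weights that favor user 1}
Here we follow the enhancement method of~\cite{WSS}. A maximizer $(B,S)$ of the perturbed problem~\eqref{eq:other} has multipliers $\Lambda_0,\Lambda_1\succeq0$ such that
\begin{gather*}
\mu G_2(B)+\Lambda_0=G_1(B)+\Lambda_1,\qquad \Lambda_0B=\Lambda_1(S-B)=0,\\
\ip{G_1(S)+\Lambda_1}{S'-S}\le0\quad\forall S'\in\cS .
\end{gather*}
Let $h_G(\Gamma)$ denote the entropy of $\mathcal N(0,\Gamma)$. We use two facts about a matrix $\Gamma\succ0$ with $\Gamma^{-1}=G_k(K)+\Lambda$ and $\Lambda\succeq0$. First, taking Schur complements gives $\Gamma_{kk}\preceq I+K_{kk}$. Second, if $\Sigma\succeq0$ and $\Lambda\Sigma=0$, then
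\begin{equation}\label{eq:enh}
(\Gamma+\Sigma)^{-1}=G_k(K+\Sigma)+\Lambda,\qquad h_G(\Gamma+\Sigma)-h_G(\Gamma)=f_k(K+\Sigma)-f_k(K).
\end{equation}
Both identities follow from $I+\Gamma^{-1}\Sigma=I+G_k(K)\Sigma$ and $(I+G_k(K)\Sigma)(G_k(K+\Sigma)+\Lambda)=\Gamma^{-1}$.

Since $(\Lambda_0)_{11}\succ0$, we may define
\[
\tilde N=\big(G_2(0)+\Lambda_0/\mu\big)^{-1},\qquad \Gamma=(\tilde N+B)/\mu,\qquad \hat N=\Gamma-B=\tilde N+(1-\mu)\Gamma .
\]
By~\eqref{eq:enh}, $\Gamma^{-1}=\mu G_2(B)+\Lambda_0=G_1(B)+\Lambda_1$. Hence $\tilde N_{22}\preceq I$ and $\hat N_{11}\preceq I$.

Let $\tilde Y=HX+\tilde Z$ and $\hat Y=\tilde Y+\hat Z$, with independent Gaussian noises of covariances $\tilde N$ and $(1-\mu)\Gamma$. Adding further independent Gaussian noises to the first block of $\hat Y$ and to the second block of $\tilde Y$ produces outputs $Y_1,Y_2$ with the prescribed marginals. Let $\Phi$ be their noise correlation. For this channel, Fano's inequality gives
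\[
R_1\le\tfrac1nI(M_1;\hat Y^n)+o(1),\qquad R_2\le\tfrac1nI(X^n;\tilde Y^n|M_1)+o(1).
\]
The entropy power inequality in Lieb's form~\cite{DCT} states that
\[
h(\xi+\xi')\ge\mu h(\xi/\sqrt\mu)+(1-\mu)h(\xi'/\sqrt{1-\mu})
\]
for independent random vectors $\xi,\xi'$ with densities and finite second moments. Apply it to $\tilde Y^n$ and $\hat Z^n$, given $M_1$. By~\eqref{eq:enh}, $h_G(\mu\Gamma)-h_G(\tilde N)=f_2(B)$, so we obtain
\[
\tfrac1nh(\hat Y^n|M_1)-h_G(\Gamma)\ge\mu\big[\tfrac1nI(X^n;\tilde Y^n|M_1)-f_2(B)\big].
\]
The maximum entropy bound, the concavity of $h_G$, and~\eqref{eq:enh} with $\Sigma=S-B$ give
\[
\tfrac1nh(\hat Y^n)\le h_G(\hat N+S)+\tfrac12\ip{G_1(S)+\Lambda_1}{S'-S}\le h_G(\Gamma)+f_1(S)-f_1(B).
\]
Combining these bounds yields $R_1+\mu R_2\le f_1(S)-f_1(B)+\mu f_2(B)$. Letting $\delta\to0$ proves~\eqref{eq:other}. \QEDB

\appendices
\section{Derivation of Examples~\ref{ex:point} and~\ref{ex:sharp}}
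\noindent\underline{Example~\ref{ex:point}.} Write $[x,y]$ for the rank one matrix $(x,y)^T(x,y)$. Take $\mu=\frac12$, $\lambda=\frac13$, and
\begin{align*}
A&=\tfrac18[8,1],& B-A&=\tfrac94[2,1],& S-B&=\tfrac98[8,3],\\
\Lambda_0&=\tfrac1{54}[1,-8],& \Lambda_1&=\tfrac2{27}[1,-2],& \Lambda_2&=\tfrac1{162}[3,-8].
\end{align*}
The diagonals of $I+A$, $I+B$ and $I+S$ are $(9,\frac98)$, $(18,\frac{27}8)$ and $(90,\frac{27}2)$, and $S_{12}=\frac{65}2$. Substitution verifies~\eqref{eq:k1} and~\eqref{eq:k2}. Furthermore,
\[
HH^T=\begin{pmatrix}15&5\\5&2\end{pmatrix},\qquad \Omega=\tfrac4{27}(HH^T)^{-1},\qquad \ip{(HH^T)^{-1}}{S}=8.1 .
\]
Since $\cS=\{S'\succeq0:\ip{(HH^T)^{-1}}{S'}\le P\}$, we have $S\in\cS$, and~\eqref{eq:k3} holds. The rates are $a=\frac12\log9$ and $b_1=b_2+C_{12}=\frac12\log15$, so the stated pair is achievable.

With $\Lambda=0$ and $\kappa=\frac12$, the conditions~\eqref{eq:cert} reduce to $(1-8\Phi)^2\le27(1-\Phi^2)$. This holds on $[-0.45,0.62]$, and Lemma~\ref{le:cert} proves optimality.

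For the comparison, let $\Phi=0$ and take a Gaussian input for which $HX$ has covariance $S$. In the notation of~\cite[Theorem~1]{FY}, choose Gaussian auxiliaries $V$ and $U$ so that $HX$ has conditional covariance $A+\diag(0.8,0)$ given $V$, and $[0.5,0.95]$ given $U$. Both matrices are dominated by $S$. The pair $(\frac12\log9.8,\frac12\log15)$ meets the bounds
\[
R_2\le I(V;Y_2)+C_{12},\qquad R_1+R_2\le I(X;Y_1|V)+I(V;Y_2)+C_{12}
\]
with equality. These are the two inequalities of~\cite{St}. The remaining inequalities of~\cite[Theorem~1]{FY} hold whenever $e^{2R_1}\le72$, $e^{2R_2}\le15.2$ and $e^{2(R_1+R_2)}\le150$, so they hold at this pair. \QEDB

\medskip
\noindent\underline{Example~\ref{ex:sharp}.} By~\eqref{eq:abb}, $a+b_1\le f_1(S)+f_2(S)$ and $b_2\le f_2(S)$. Hence
\[
L(\mu,\mu)\le\max_{P_1+P_2=P}\Big[\frac\mu2\log(1+P_1)+\frac12\log(1+P_2)\Big].
\]
Since $\mu\le1$, the maximum is attained with $P_2\ge P/2$. Send the two messages on separate antennas with these powers. User 1 decodes at rate $\frac12\log(1+P_1)$, recovers $Z_1^n$, and describes it over the link with a Gaussian rate distortion code. User 2 then achieves
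\[
\frac12\log\left(1+\frac{P_2}{1-\Phi^2(1-e^{-2C_{12}})}\right).
\]
The derivative of this rate at $C_{12}=0$ is $\Phi^2P_2/(1+P_2)\ge\Phi^2P/(P+2)$. This exceeds $1-\mu$, the slope of the right side of~\eqref{eq:main}. \QEDB

\end{document}
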